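# Elevator dispatching problem: tight bounds on the size of branch-and-cut proofs in down-peak traffic

Claude

*Autonomous unpublished manuscript*

**Abstract** Ruokokoski, Ehtamo and Pardalos formulated the static elevator dispatching problem as a mixed integer linear program. They strengthened it by disaggregating the time variables, tightening the time windows, and adding valid inequalities in the routing variables. We determine how much any strengthening of this kind can achieve. Consider down-peak traffic with one passenger on each of $n$ consecutive floors, a fixed number of elevators of fixed capacity, and relaxed time windows. Let the feasible routes be divided among subproblems arbitrarily. In each subproblem, add every valid inequality in the routing variables and apply the window tightening rules. We show that the least number of subproblems proving a fixed fraction $\alpha\in(0,1]$ of the optimal average waiting time is
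$$n^{\left(1-(1-\alpha)^{1/3}+o(1)\right)n}.$$
If the windows are left wide but all globally valid inequalities with at most $\varepsilon n$ vertex time variables are added, the number is $2^{\Theta(n)}$, for fixed $\alpha<1$ and small enough $\varepsilon>0$. For large $n$, one inequality containing all pickup times proves the same bound without branching.

**Keywords** Elevator dispatching problem · Branch-and-cut · Lower bounds · Valid inequalities

**Mathematics Subject Classification** 90B06 · 90C11 · 90C57 · 90C60

## 1 Introduction

This paper determines how many subproblems are needed to bound the optimum of the static elevator dispatching problem (EDP) in down-peak traffic, using the formulation of Ruokokoski et al. (2015). In the EDP a group of capacitated elevators has to carry waiting passengers to known destinations. An elevator may not reverse while anyone is on board, and the average waiting time is to be minimized. In down-peak traffic everyone travels to the lobby.

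The formulation has a binary routing variable for every arc and continuous variables for the service times. Its authors improved it in three ways. They disaggregated the time variables, following van Eijl (1995). They narrowed the time windows by rules of Desrochers et al. (1992). Finally, they derived several families of valid inequalities and studied which of them define facets in a down-peak case. All these inequalities involve routing variables only, whereas the cost involves time variables only.

Later, Husgafvel (2016) extended the polyhedral analysis to up-peak traffic, and Ruokokoski et al. (2016) studied an assignment formulation. For the related delivery man problem, exact algorithms often use formulations with additional position or ordering variables (Picard and Queyranne 1978; Méndez-Díaz et al. 2008).

Exponential lower bounds on search trees go back to Jeroslow (1974) and, for branch-and-cut on the traveling salesman problem, to Cook and Hartmann (1990). Dadush and Tiwari (2020) obtained such a bound for branching on general disjunctions. Dey et al. (2023) extended it to packing, covering and traveling salesman instances. Basu et al. (2022) studied sparse disjunctions, and Dey et al. (2015) studied sparse cuts. The work closest to ours is that of Dey and Shah (2022). They showed that solving an easy lot-sizing instance exactly takes at least $2^{n/2-1}$ leaves, because the midpoint of any two solutions from a certain family is too cheap. We borrow from them and from Dey et al. (2023) the idea of counting the solutions that one leaf can hold.

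We know of no such bound for the EDP, and of no routing formulation for which the exponent of the proof size has been found as a function of the accuracy. We obtain both. Fix the number of elevators and their capacity, place one passenger on each of the floors $2,\dots,n+1$, and relax the time windows. Suppose that we wish to prove a lower bound of $\alpha$ times the optimum, for a fixed $\alpha\in(0,1)$, and that the routes may be divided among subproblems in any way.

1. With all inequalities in the routing variables, and window tightening in every subproblem, the least number of subproblems is $n^{(1-(1-\alpha)^{1/3}+o(1))n}$. This holds for $\alpha=1$ too (Theorem 3).
2. With wide windows, and in addition all globally valid inequalities containing at most $k$ vertex time variables, it is $2^{\Theta(n)}$ for $1\le k\le\varepsilon n$. Here $\varepsilon>0$ is a small constant (Corollary 1).
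3. With one inequality containing all $n$ pickup times, a single subproblem suffices for large $n$ (Proposition 1).

Thus even a complete description of the routing polytope leaves a search that is superexponential in $n$. The third statement shows that the formulation causes this, since the instances themselves are easy to approximate.

Section 2 describes the instances and the proofs whose size we measure. Section 3 treats inequalities in the routing variables, and Sect. 4 treats inequalities with time variables. Section 5 concludes.

## 2 Formulation and certificates

### 2.1 Notation and definitions

There are $n$ requests of one passenger each, at floors $f(1)>\dots>f(n)>1$, all bound for the lobby at floor 1. There are $m$ identical elevators of capacity $Q$, idle at the lobby, and we put $M=mQ$. No request is fixed, elapsed times are zero, and the time windows are relaxed. Ruokokoski et al. (2015, Sect. 4) analyze this traffic with $n$ uncapacitated elevators. It is then optimal to give every request its own elevator, so we consider finite $Q$ and small $m$ instead.

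The vertices are the pickups $P=\{1,\dots,n\}$, the deliveries $D=\{n+1,\dots,2n\}$, a merged origin $+0$ and a terminal $0$. Let $h_v$ be the height of vertex $v$ above the lobby, measured in travel time at nominal speed, and let $h=h_1$. Arcs into $0$ take no time. On the other arcs we assume only that
$$|h_u-h_v|\le\tau_{uv}\le|h_u-h_v|+d, \tag{1}$$
where $d$ bounds the time lost to doors, boarding and acceleration. In the *standard instance*, $h_j=\delta(n+1-j)$, and $m$, $Q$, $d$ and $\delta>0$ stay fixed as $n$ grows.

A *trip* is a path $(i_1,\dots,i_q,n+i_q,\dots,n+i_1)$ with $i_1<\dots<i_q$ and $q\le Q$. By the reversal and service order constraints, a feasible solution gives each elevator a sequence of trips, so that every request lies in exactly one trip. We call such a solution a *plan*. Counting the arc that enters it, the trip above lasts between $2h_{i_1}$ and $2h_{i_1}+2qd$. In particular, it lasts at least $2/Q$ times the sum of the heights of its requests.

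For a plan $\sigma$, let $x^\sigma$ be its characteristic vector and $T_v(\sigma)$ the time at which it reaches $v$ without idling. All these times are at most $L=2n(h+d)$. The cost is $z(\sigma)=\sum_{j\in P}T_j(\sigma)$, which is $n$ times the average waiting time. Its minimum is $z^*$.

We write $y^+=\max\{y,0\}$. For $U\subseteq P$ define
$$Z(U)=\sum_{i,j\in U}\min\{h_i,h_j\}=\int_0^h|\{j\in U:h_j>y\}|^2\,dy. \tag{2}$$
Let $Z(s)$ denote this quantity for the $s$ lowest requests, and put
$$G(K)=\frac{Z(n)-Z(n-K)}{M},\qquad K=0,\dots,n.$$

### 2.2 Branch-and-cut certificates

The disaggregated formulation has a time variable $t_{uv}$ for every arc. The *vertex time* of $u$ is $t_u=\sum_v t_{uv}$. With windows $[a_u,b_u]$, the time constraints are
$$\sum_u(t_{uv}+\tau_{uv}x_{uv})\le t_v\qquad\forall v\in P\cup D, \tag{3}$$
$$a_ux_{uv}\le t_{uv}\le b_ux_{uv}\qquad\text{for every arc }(u,v). \tag{4}$$
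These are constraints (21) and (22) of Ruokokoski et al. (2015).

A *leaf* consists of a nonempty set $R$ of plans and of finite windows such that $a_{+0}=b_{+0}=0$ and
$$0\le a_v\le a_u+\tau_{uv},\qquad T_v(\sigma)\le b_v \tag{5}$$
for every $\sigma\in R$ and every arc $(u,v)$ of $\sigma$ with $v\ne0$. Its *value* is
$$\min\Big\{\sum_{j\in P}t_j\;:\;x\in\operatorname{conv}\{x^\sigma:\sigma\in R\},\ (3),\ (4)\Big\}. \tag{6}$$
A *certificate* for a bound $\Lambda$ is a family of leaves, each of value at least $\Lambda$, whose sets $R$ cover all plans.

Suppose that a branch-and-cut tree proves the bound $\Lambda$, branching and cutting in the routing variables. It yields a certificate with no more leaves: at each leaf of the tree, let $R$ consist of the plans that satisfy the branching decisions. Three observations justify this.

- The convex hull in (6) implies every inequality in $x$ that is valid for $R$, whether globally or locally. Its points also extend to the load variables.
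- The tightening rules (24)–(26) of Ruokokoski et al. (2015) may be applied at every node, starting from $a=0$. They raise $a_v$ to at most $\min_u(a_u+\tau_{uv})$, where the minimum is over the surviving arcs. They never lower $b_v$ below $T_v(\sigma)$ for a surviving plan. Hence they preserve (5).
- The original big-$M$ time constraints are implied. Indeed, (3)–(5) give $t_v\ge t_{uv}+\tau_{uv}x_{uv}+a_v(1-x_{uv})$ and $t_{uv}\ge t_u-b_u(1-x_{uv})$. Therefore $t_v\ge t_u+\tau_{uv}-(b_u+\tau_{uv}-a_v)(1-x_{uv})$.

### 2.3 The optimal value

We need two estimates. The first holds for all plans.

**Lemma 1** *In every plan, the $K$ largest pickup times add up to at least $G(K)-2Kh$.*

*Proof* Let $\theta$ be the $s$th smallest pickup time, and $H(s)$ the sum of the $s$ smallest heights. For each elevator, discard the last of its trips that makes a pickup by time $\theta$. Its earlier trips are finished by time $\theta$. Over all elevators, the requests in these earlier trips have total height at least $H(s)-Mh$. Hence $m\theta\ge(2/Q)(H(s)-Mh)$. Since $Z(s)-Z(s-1)\le2H(s)$, we get $\theta\ge(Z(s)-Z(s-1))/M-2h$. Now sum over $s>n-K$. □

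The second concerns a large family of nearly optimal plans. Let $\ell$ be a positive multiple of $Q$ with $m\ell\le n$, and let $p=\lfloor n/(m\ell)\rfloor$. From the bottom of the building upwards, form $p$ *layers* of $m\ell$ consecutive requests. Let $\eta_\beta$ be the least height in layer $\beta$, and let $\eta_{p+1}=h$. Split each layer, in a fixed way, into $m$ *cells* of $\ell$ requests, one for each elevator.

The family $\mathcal F_\ell$ consists of the following plans. Each elevator serves its cells from the lowest to the highest. It serves each cell by an arbitrary sequence of $\ell/Q$ full trips. Afterwards the first elevator serves the remaining requests, fewer than $m\ell$, one at a time in a fixed order.

**Lemma 2** *The family $\mathcal F_\ell$ has at least $\ell^{\,n-m\ell}(\mathrm eQ)^{-n}$ members. Each of them has cost at most $G(n)+6mn\ell h+4n^2d$.*

*Proof* A cell can be served in $\ell!/(Q!)^{\ell/Q}\ge(\ell/(\mathrm eQ))^\ell$ ways. This gives the count.

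A request $j$ in layer $\beta$ satisfies
$$T_j\le\sum_{\gamma\le\beta}\frac{\ell}{Q}(2\eta_{\gamma+1}+2Qd)\le\frac{2\ell}{Q}\sum_{\gamma<\beta}\eta_\gamma+4\ell h+2nd. \tag{7}$$
The first term on the right is at most $2/M$ times the total height of the requests below $j$. Summed over $j$, it contributes at most $Z(n)/M=G(n)$. The requests outside the layers contribute at most $m\ell L\le2mn\ell h+2n^2d$. □

**Proposition 1** *The inequality*
$$\sum_{j\in P}t_j\ge G(n)-2nh \tag{8}$$
*is valid. In the standard instance, both its right-hand side and $z^*$ equal $\delta n^3/(3M)+O(n^2)$.*

*Proof* Apply Lemma 1 with $K=n$ and Lemma 2 with $\ell=Q$. In the standard instance, $h=\delta n$ and $Z(s)=\delta s(s+1)(2s+1)/6$. □

Inequality (8) is an analogue of the scheduling inequalities of Queyranne (1993). It closes the relative gap to $O(1/n)$ at the root. We now ask what it costs to do without it.

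## 3 Valid inequalities in the routing variables

### 3.1 Two lemmas on potentials

Fix a leaf and a plan $\sigma\in R$. Call $s_v=T_v(\sigma)-a_v$ the *slack* at $v$. By (5), the slack is nonnegative and does not decrease along a route.

The first lemma says that a leaf of high value has a potential which, along each of its plans, tends to fall by a unit from one pickup to the next. The second says that few orderings can follow a given potential in this way.

**Lemma 3** *For every leaf of value at least $\Lambda$ there is $\varphi\in\mathbb R^P$ such that every $\sigma\in R$ satisfies*
$$\sum_{(j,j')}s_j\,(1-\varphi_j+\varphi_{j'})^+\le z(\sigma)-\Lambda. \tag{9}$$
*The sum is over all pairs in which $j'$ is the next pickup made by the elevator that picks up $j$.*

*Proof* The linear program (6) is feasible and bounded. By duality there are multipliers $\varphi_v\ge0$, $v\in P\cup D$, such that
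$$\sum_{j\in P}t_j+\sum_v\varphi_v\Big(\sum_u(t_{uv}+\tau_{uv}x_{uv})-t_v\Big)\ge\Lambda \tag{10}$$
whenever $x$ lies in the convex hull and (4) holds. Put $\varphi_0=0$. The coefficient of $t_{uv}$ in (10) is $g_{uv}=1-\varphi_u+\varphi_v$ for $u\in P$, and $g_{uv}=-\varphi_u+\varphi_v$ for $u\in D$.

Take $x=x^\sigma$ and $t_{uv}=T_u(\sigma)x_{uv}$. The left-hand side of (10) is then $z(\sigma)$. Now lower $t_{uv}$ to $a_u$ on every arc of $\sigma$ with $u\ne+0$ and $g_{uv}>0$. This respects (4), so
$$\sum s_u\,g_{uv}^+\le z(\sigma)-\Lambda,$$
where the sum is over the arcs of $\sigma$ with $u\ne+0$. On the path from a pickup $j$ to the next pickup $j'$, all slacks are at least $s_j$, and the coefficients $g_{uv}$ add up to $1-\varphi_j+\varphi_{j'}$. This gives (9). □

For a real function $\psi$ on a finite set and an ordering $\pi=(j_1,\dots,j_u)$ of that set, define
$$\rho_\psi(\pi)=\sum_{i=1}^{u-1}\big(1-\psi(j_i)+\psi(j_{i+1})\big)^+.$$

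**Lemma 4** *If the set has $u$ elements, $1\le u\le\ell$, then $\sum_\pi\ell^{-\rho_\psi(\pi)}\le128^u$, where the sum is over all its orderings.*

*Proof* Whenever two consecutive values of $\psi$ differ by more than 1, shrink that gap to 1. No term of $\rho=\rho_\psi$ increases. Indeed, an ascent can only become shorter, and a descent across such a gap still contributes 0. Next shift $\psi$ so that its minimum is 0, and call $\lfloor\psi(j)\rfloor$ the *level* of $j$. The levels that occur are exactly $0,\dots,q$, for some $q<u$.

The orderings with $\rho\ge u-1$ contribute at most $u!/\ell^{u-1}\le1$ in total. Now fix an integer $\mu$ with $0\le\mu\le u-2$, and consider the orderings with $\lfloor\rho\rfloor=\mu$.

A rise in level is at most the corresponding term of $\rho$. So the total rise is less than $u$, and the total fall is less than $2u$. The first level and the $u-1$ level differences therefore form an integer vector of 1-norm less than $4u$. There are at most $2^u\binom{5u}{u}\le64^u$ such vectors.

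Dropping the positive parts in the definition of $\rho$ gives $\rho>u-1-(q+1)$, so $u-q\le\mu+2$. Let level $i$ have $u_i\ge1$ elements. The number of orderings with a given sequence of levels is at most
$$\prod_{i=0}^q u_i!\le(u-q)!\le(\mu+2)!\le2\ell^\mu.$$
Hence each $\mu$ contributes at most $2\cdot64^u$, and the whole sum is at most $1+2(u-1)64^u\le128^u$. □

### 3.2 The lower bound

**Theorem 1** *Let $0\le K\le n$, and let $\ell$ be a positive multiple of $Q$ with $m\ell\le n$. If*
$$\Lambda>G(K)+9mn\ell h+4n^2d, \tag{11}$$
*then every certificate for $\Lambda$ has at least $\ell^{\,K-m\ell}(1100\,Q^2)^{-n}$ leaves.*

*Proof* Fix a leaf of value at least $\Lambda$, and take $\varphi$ from Lemma 3. We bound $|R\cap\mathcal F_\ell|$.

Consider the cell of elevator $e$ in layer $\beta$, and one way of serving it. Let $\pi$ list its $\ell$ pickups in order. For $i=1,\dots,Q$, let $\pi_i$ list the $i$th pickups of its $\ell/Q$ trips. With $\psi(j)=-a_j/(2\eta_\beta)$, put
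$$\mu_{e\beta}=\min\Big\{\ell,\ \rho_\varphi(\pi),\ \sum_{i=1}^Q\rho_\psi(\pi_i)\Big\}.$$
This number depends only on the leaf and on how the cell is served. For $\sigma\in\mathcal F_\ell$, let $\mu(\sigma)=\sum_{e,\beta}\mu_{e\beta}$.

*Step 1: few plans have small $\mu(\sigma)$.* A way of serving a cell is determined by $\pi$. It is also determined by $\pi_1,\dots,\pi_Q$, whose underlying sets can be chosen in at most $Q^\ell$ ways. By Lemma 4, the sum of $\ell^{-\mu_{e\beta}}$ over all ways of serving the cell is at most
$$1+128^\ell+Q^\ell128^\ell\le(384\,Q)^\ell.$$
Multiplying over the cells gives $\sum_{\sigma\in\mathcal F_\ell}\ell^{-\mu(\sigma)}\le(384\,Q)^n$. Hence at most $(384\,Q)^n\ell^{\,n-K}$ plans of $\mathcal F_\ell$ have $\mu(\sigma)\le n-K$.

*Step 2: every $\sigma\in R\cap\mathcal F_\ell$ has $\mu(\sigma)\le n-K$.* Suppose that $\mu(\sigma)>n-K$. Let $j,j'$ be consecutive entries of a list $\pi_i$ in layer $\beta$. The elevator visits the lobby between them, so $T_{j'}-T_j\ge2\eta_\beta$. As the slack does not decrease,
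$$s_{j'}-s_j\ge(2\eta_\beta-a_{j'}+a_j)^+=2\eta_\beta\big(1-\psi(j)+\psi(j')\big)^+.$$
Across the cell, the slack thus grows by at least $2\eta_\beta\rho_\psi(\pi_i)$ for each $i$. Averaging over $i$, it grows by at least $2\eta_\beta\mu_{e\beta}/Q$.

The pairs $(j,j')$ inside a later cell $\gamma$ of the same elevator therefore all have $s_j\ge\sum_{\beta<\gamma}2\eta_\beta\mu_{e\beta}/Q$. Their factors $(1-\varphi_j+\varphi_{j'})^+$ add up to at least $\mu_{e\gamma}$. By (9),
$$z(\sigma)-\Lambda\ge\frac2Q\sum_e\sum_{\beta<\gamma}\eta_\beta\,\mu_{e\beta}\,\mu_{e\gamma}. \tag{12}$$

For $y\in[0,h]$ let $\nu_e(y)=\sum_{\beta:\eta_\beta>y}\mu_{e\beta}$ and $\nu(y)=\sum_e\nu_e(y)$. The right-hand side of (12) equals
$$\frac1Q\int_0^h\sum_e\Big(\nu_e(y)^2-\sum_{\beta:\eta_\beta>y}\mu_{e\beta}^2\Big)dy\ \ge\ \frac1Q\int_0^h\Big(\frac{\nu(y)^2}{m}-n\ell\Big)dy.$$
Let $w(y)$ be the number of requests of height at most $y$. The layers with $\eta_\beta\le y$ contain at most $w(y)+m\ell$ requests, and each $\mu_{e\beta}$ is at most the size of its cell. Hence $\nu(y)\ge(n-K-w(y)-m\ell)^+$, and so
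$$\nu(y)^2\ge\big((n-K-w(y))^+\big)^2-2nm\ell.$$
By (2), the first term on the right integrates to $Z(n-K)$. We obtain $z(\sigma)-\Lambda\ge Z(n-K)/M-3n\ell h$. Together with Lemma 2 this gives $\Lambda\le G(K)+9mn\ell h+4n^2d$, contradicting (11).

Thus a leaf holds at most $(384\,Q)^n\ell^{\,n-K}$ members of $\mathcal F_\ell$. The theorem follows from the count in Lemma 2, since $384\,\mathrm e<1100$. □

### 3.3 A matching upper bound

**Theorem 2** *For $0\le K\le n$ there is a certificate for $G(K)-2nh$ with at most $(2m)^n(n+1)^{K+M}$ leaves.*

*Proof* Given a plan, choose $K$ pickups with the largest times. The *tail* of an elevator is the part of its route that begins with its first trip containing a chosen pickup. It is empty if there is no such trip. The tails contain at most $K+M$ pickups in total.

Put two plans in the same leaf if they have the same tails and assign the requests to the elevators in the same way. Use the windows $[0,L]$. A leaf is specified by the assignment, the list of pickups in the tails, and the subset of those pickups that start a trip. This gives the stated number of leaves.

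Let $(x,t)$ be feasible in (6), with $x=\sum_{\sigma\in R}\lambda_\sigma x^\sigma$, and let $j$ be a pickup in a tail. Let $S\subseteq P\cup D$ consist of the vertices that its elevator visits up to and including $j$. This set is the same for all $\sigma\in R$, and every such plan leaves $S$ only from $j$. By (4), $t_{uv}=0$ whenever $x_{uv}=0$. Summing (3) over $S$ therefore gives
$$t_j\ge\sum_{v\in S}\sum_u\tau_{uv}x_{uv}=\sum_{\sigma\in R}\lambda_\sigma T_j(\sigma).$$
For each $\sigma\in R$, the tails include $K$ pickups with the largest times. Sum over the pickups in the tails and apply Lemma 1. □

For one elevator, these leaves arise simply by fixing arcs backwards from the terminal. The next theorem shows that no other branching rule improves the exponent.

**Theorem 3** *Fix $\alpha\in(0,1]$. In the standard instance, the least number of leaves in a certificate for $\alpha z^*$ is*
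$$n^{\left(1-(1-\alpha)^{1/3}+o(1)\right)n}.$$

*Proof* By Proposition 1 and the formula for $Z(s)$, if $K/n\to c$ then $G(K)/z^*\to1-(1-c)^3$. This limit increases strictly with $c$ and equals $\alpha$ at $c_0=1-(1-\alpha)^{1/3}$.

For the lower bound, fix $0<c<c_0$, and take $K=\lfloor cn\rfloor$ and $\ell=Q\lceil n/\log n\rceil$. The error terms in (11) are $O(n^3/\log n)=o(z^*)$. For large $n$, Theorem 1 therefore gives at least $n^{(c-o(1))n}$ leaves. Let $c$ tend to $c_0$.

For the upper bound with $\alpha<1$, fix $c_0<c<1$ and apply Theorem 2 with $K=\lfloor cn\rfloor$. This gives at most $n^{(c+o(1))n}$ leaves, and again we let $c$ tend to $c_0$. For $\alpha=1$, give each plan $\sigma$ its own leaf, which has value $z(\sigma)$. There are at most $(2m)^nn!$ plans. □

*Example 1* Proving half of the optimum takes about $n^{0.206n}$ leaves, and proving 99% of it takes about $n^{0.785n}$. Proving optimality has the same exponent as listing all plans. These exponents do not depend on the fixed values of $m$ and $Q$.

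*Remark 1* The proof of Theorem 1 uses only the plans in $\mathcal F_\ell$. In the standard instance with $\ell=o(n)$, the estimate in (7) shows that they finish by time $(1+o(1))\delta n^2/M$. By Lemma 1 with $K=1$, every plan has a waiting time of at least $(1-o(1))\delta n^2/M$. The lower bound in Theorem 3 therefore survives limits on waiting and journey times that exceed the tightest feasible limits by any fixed factor greater than 1.

*Remark 2* Theorems 1 and 2 allow arbitrary heights. For example, suppose that all requests lie above a long express zone, so that $h_n/h\to1$ and $d/h\to0$. Then $Z(s)=(1+o(1))hs^2$. For fixed $m$ and $Q$, the same proof gives the exponent $1-\sqrt{1-\alpha}$.

## 4 Valid inequalities with time variables

Let $P_{EDP}$ be the convex hull of all points $(x^\sigma,(t_v)_{v\in P\cup D})$ such that $t_v\ge t_u+\tau_{uv}$ on every arc of $\sigma$ with $v\ne0$, where $t_{+0}=0$. Elevators may thus idle for arbitrarily long. Call an inequality *$k$-sparse* if it is valid for $P_{EDP}$ and at most $k$ vertex times have nonzero coefficients in it. Its routing coefficients are unrestricted.

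A *$k$-certificate* is defined like a certificate, with two changes. All $k$-sparse inequalities are added to (6). The windows are kept wide, meaning that $a_v=0$ and $b_v\ge8L$ for $v\in P\cup D$.

### 4.1 The lower bound

We construct plans in which the parity of three routing decisions determines whether a group of passengers is served early or late. A fractional routing vector can conceal that parity. As in Dey et al. (2023), a leaf holding many vertices of a cube contains a point that is fractional in many coordinates.

**Theorem 4** *For any $m$ and $Q$, a $k$-certificate for $\Lambda$ with $N$ leaves satisfies*
$$\Lambda\le470\,(h+d)\,n^{3/2}\,(1+k+\log_2N)^{1/2}.$$

*Proof* Put $\bar h=h+d$, $\kappa=1+k+\log_2N$ and $\zeta=\sqrt{n\kappa}$. A plan with its earliest times is feasible in any leaf containing it, so $\Lambda\le nL=2n^2\bar h$. This settles the case $\zeta>n/33$. Assume that $\zeta\le n/33$, and let
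$$B=\lceil\sqrt{n/\kappa}\,\rceil,\qquad r=\lfloor(n-2)/(B+11)\rfloor.$$
Then $r\le\zeta$ and $B\kappa\le2\zeta$.

*Step 1: a cube of plans.* In these plans one elevator serves all requests, one per trip. Form $6r+1$ *stages*, each with an upper and a lower *unit*. For $i=1,\dots,r$, the upper unit of stage $6i-2$ is a fixed sequence of $B$ requests, called *block $i$*. Every other unit is a single request. This uses $r(B+11)+2$ requests and leaves fewer than $B+11$ over.

Give block $i$ three bits $\xi_1,\xi_2,\xi_3$. The six transitions from stage $6i-5$ to stage $6i+1$ are governed, in order, by
$$\xi_1,\ \xi_2,\ \xi_3,\ \xi_3,\ \xi_2,\ \xi_1.$$
A bit 0 links upper to upper and lower to lower. A bit 1 crosses the two links.

The elevator starts at the lower unit of stage 1 and follows the links. Each bit is used twice, so this *first pass* ends at the lower unit of the last stage. The elevator then makes a second pass from the upper unit of stage 1. Finally it serves the leftover requests in a fixed order.

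This defines $2^{3r}$ plans, and $x^\sigma$ is an affine function of the bits. A block lies on the first pass exactly when its bits have odd parity.

*Step 2: the routing vector.* Some leaf contains at least $2^{3r}/N$ of these plans. Choose $\sigma$ uniformly among those in that leaf, and put $x=\mathbb E\,x^\sigma$. The bits have joint entropy at least $3r-\log_2N$. A bit whose mean lies outside $[1/3,2/3]$ has entropy less than $12/13$. By subadditivity of entropy, there are at most $13\log_2N$ such bits.

Call a block *bad* if it has such a bit, and *good* otherwise. Let $r_0$ be the number of bad blocks, and put
$$\theta=2\bar h\big(6r+1+B(k+r_0)\big)\le66\,\bar h\zeta\le L.$$

*Step 3: the times.* Start with $t_{+0,v}=0$ and $t_{uv}=\mathbb E[(T_u(\sigma)+L)x^\sigma_{uv}]$ for $u\ne+0$. Then (3) holds, $t_{uv}\le2Lx_{uv}$, and $L\le t_v\le2L$ for $v\in P\cup D$.

Consider a good block, and call the lower unit of its stage the *bypass*. Let $Y\in[L,2L]$ be the sum of $t_{uv}$ over the two arcs entering the block. Regard $t$ as a flow, and divert the amount $Y-\theta$ from the block to the bypass as follows.

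Subtract $Y-\theta$ on every arc inside the block. Subtract the same total from the two entering arcs, in proportion to their values, and likewise from the two leaving arcs. All values stay nonnegative. Add the amounts removed from the entering and leaving arcs to the corresponding arcs of the bypass. Add $Y-\theta$ on the arc from the pickup of the bypass to its delivery.

Outflow minus inflow is unchanged at every vertex, so (3) still holds. Every arc that gains has $x_{uv}\ge1/3$, so $t_{uv}\le2Lx_{uv}+2L\le8Lx_{uv}$. Thus (4) holds too. After doing this for all good blocks we have
$$\theta\le t_j\le\theta+2B\bar h\quad\text{for pickups in good blocks},\qquad L\le t_j\le4L\quad\text{for all other pickups}. \tag{13}$$
Moreover, $t_{n+j}=t_j+\tau_{j,n+j}$ for every request $j$.

*Step 4: the sparse inequalities.* Let $\pi x+\sum_vc_vt_v\ge\pi_0$ be $k$-sparse. Let $S$ be the set of requests $j$ with $c_j\ne0$ or $c_{n+j}\ne0$, so that $|S|\le k$. Any request can be served alone on a last trip that is delayed arbitrarily. Validity therefore implies $c_j+c_{n+j}\ge0$ for every $j$.

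We draw a new random plan $\sigma'$ from the whole cube, keeping the mean of every bit. In bad blocks, draw the bits independently. In a good block, use odd parity if the block meets $S$, and even parity otherwise.

This is possible for the following reason. Let $\bar\xi\in[1/3,2/3]^3$ be the vector of means. Give each of the four vectors $\xi$ of the desired parity the probability $1-\|\bar\xi-\xi\|_1/2$. These numbers are nonnegative and sum to 1, and the resulting mean is $\bar\xi$.

Since $x^{\sigma'}$ is affine in the bits, $\mathbb E\,x^{\sigma'}=x$. The first pass of $\sigma'$ contains at most $k+r_0$ blocks, so it ends by time $\theta$. By (13), $T_j(\sigma')\le t_j$ for every $j\in S$. Consequently,
$$\pi x+\sum_vc_vt_v=\mathbb E\Big[\pi x^{\sigma'}+\sum_vc_vT_v(\sigma')\Big]+\sum_{j\in S}(c_j+c_{n+j})\big(t_j-\mathbb E\,T_j(\sigma')\big)\ge\pi_0.$$

*Step 5: the cost.* We have shown that $(x,t)$ is feasible in the chosen leaf. At most $11r+13+B(1+r_0)\le50\zeta$ requests lie outside good blocks. By (13),
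$$\Lambda\le n(\theta+2B\bar h)+4L\cdot50\zeta\le(66+4+400)\,n\bar h\zeta.\qquad\square$$

### 4.2 A matching upper bound

One time variable per inequality already reduces the size from superexponential to exponential.

**Theorem 5** *For every positive integer $p$ there is a 1-certificate for $G(n)-n(n/p+Q)h$ with at most $(mp)^n$ leaves.*

*Proof* For a set $U$ of requests, let $V(U)$ be the set of their pickup and delivery vertices. Given $\emptyset\ne U\subset U'\subseteq P$, define
$$y(x)=\Big(\sum_{u\notin V(U),\,v\in V(U)}x_{uv}-1\Big)+\sum_{u\notin V(U'),\,v\in V(U'\setminus U)}x_{uv}.$$
On every plan, $y$ is a nonnegative integer. If $y=0$, then one elevator visits all of $V(U)$ consecutively, and $V(U'\setminus U)$ is entered only from $V(U)$. So that elevator delivers all of $U$ before any $j\in U'\setminus U$ is picked up. Hence, for every such $j$, the inequality
$$t_j\ge\frac2Q\Big(\sum_{i\in U}h_i\Big)\big(1-y(x)\big) \tag{14}$$
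is valid and 1-sparse.

Cut each route of a plan between trips, closing a segment as soon as it has at least $n/p$ requests. This gives at most $p$ segments per route, each with at most $n/p+Q$ requests. Put two plans in the same leaf if every request has the same elevator and segment number in both. There are at most $(mp)^n$ leaves.

Fix a leaf, and let $U_e$ be the set of requests of elevator $e$. For $j\in U_e$, let $U$ be the union of the segments before that of $j$. If $U\ne\emptyset$, apply (14) with $U'=U_e$; throughout the leaf, $y=0$. Otherwise use $t_j\ge0$. Every pair of requests in different segments then contributes at least $2/Q$ times the smaller of their heights. Therefore
$$\sum_{j\in U_e}t_j\ge\frac{Z(U_e)-|U_e|\,(n/p+Q)\,h}{Q}.$$
Finally, $\sum_eZ(U_e)\ge Z(n)/m$ by (2) and the Cauchy–Schwarz inequality. □

**Corollary 1** *Consider the standard instance and fix $\alpha\in(0,1)$. There is $\varepsilon>0$ such that, for $1\le k\le\varepsilon n$, the smallest $k$-certificate for $\alpha z^*$ has $2^{\Theta(n)}$ leaves. For $k\ge n$ and large $n$, one leaf suffices.*

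*Proof* We have $z^*=\Theta(n^3)$ and $h+d=O(n)$. Theorem 4 therefore gives $1+k+\log_2N\ge c\alpha^2n$ for a constant $c>0$, and we take $\varepsilon=c\alpha^2/2$. The upper bound follows from Theorem 5 with a sufficiently large constant $p$. The last statement follows from Proposition 1. □

## 5 Concluding remarks and further research

We measured how far the formulation of Ruokokoski et al. (2015) can be improved by valid inequalities, on down-peak instances with a fixed elevator group. If the inequalities contain only routing variables, then no choice of cuts, branching and window propagation has a better exponent than enumerating the ends of the routes. With wide windows, globally valid inequalities with few vertex times reduce the search to exponential size. To go below that, some inequality must contain a linear number of vertex times, as (8) does. This suggests that further polyhedral work on the EDP should look at facets with many time variables.

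Our bounds concern a class of algorithms and do not establish computational hardness. They do not cover dominance rules, branching on time windows, locally valid cuts with time variables, further cuts in the individual arc times $t_{uv}$, or other formulations. Two questions remain open in Sect. 4: the exact base of the exponential in Corollary 1, and whether the square root in Theorem 4 is the true rate when $k+\log N=o(n)$.
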